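\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\err}{\mathrm{err}}

\begin{document}
\title{The cost of sampling from a branching linear recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of sampling the endogenous solution of
$$R\stackrel{\mathcal D}{=}\sum_{i=1}^N C_iR_i+Q$$
from independent draws of the vector $(Q,N,C_1,C_2,\dots)$. Suppose that $E[N]<\infty$, that $E[\sum_i|C_i|^\alpha]=1$ for some $\alpha\in(0,1]$, and that $E[\sum_i|C_i|^\beta]<1$ and $E[(\sum_i|C_i|)^\beta]<\infty$ for some $\beta>1$. For every such law of the weights, we show that any algorithm which turns $n$ draws into $m\le n$ approximately independent copies of $R$ has, for some centered $Q$ with $E[|Q|^\beta]\le1$, a Kantorovich-Rubinstein error per copy of order at least
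$$(n/m)^{-(1/\alpha-1/\beta)}\;m^{-(1-1/\min\{\beta,2\})}.$$
This remains true if the algorithm is told the law of the weights and any fixed number of moments of $Q$. We attain the bound by running the iterative bootstrap of Chen and Olvera-Cravioto underneath an exactly simulated top of the tree. The match is up to a constant when $\alpha<1$ and $\beta<2$. It is up to a factor of order $\log^3n$ for all $\alpha$ and $\beta$ when $E[R]$ is known, where for $\alpha=1$ we require $E[Q]=0$.
\end{abstract}

\section{Introduction}

The limiting cost of Quicksort \cite{Ros} and the PageRank of a typical node in a large random digraph \cite{CLO} are both described by equations of the form
\begin{equation}\label{eq:SFPE}
R\stackrel{\mathcal D}{=}\sum_{i=1}^N C_iR_i+Q,
\end{equation}
where the $R_i$ are i.i.d.\ copies of $R$, independent of the branching vector $(Q,N,C_1,C_2,\dots)$. The solution of interest is a sum over a weighted branching process, and simulating $k$ generations of that process takes about $(E[N])^k$ draws of the branching vector.

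Chen and Olvera-Cravioto \cite{CO} avoid this growth by keeping a pool of $m$ values and resampling from it in each generation. The method is known in physics as population dynamics \cite{AAT,MP}. Write $\rho_s=E[\sum_{i=1}^N|C_i|^s]$. Under contraction and moment conditions of order $\beta>1$, they prove that $km$ draws give a pool whose expected Kantorovich-Rubinstein error is $O(m^{-1+1/\beta'}\sum_{i\le k}\rho_1^i)$, for any $\beta'\in(1,2)$ with $\beta'\le\beta$. Olvera-Cravioto \cite{Olv} extended the convergence to other recursions and to Wasserstein metrics of higher order. These are upper bounds for one algorithm. They do not say whether another algorithm could do better, or whether a few samples of $R$ can be had more cheaply than a whole pool.

We answer both questions. The answer involves a parameter that does not appear in the bound above, the root $\alpha\le1$ of $\rho_\alpha=1$. Suppose that $m\le n$ approximately independent copies of $R$ are to be produced from $n$ draws. Under Assumption~\ref{A} below, we show that for every algorithm the error per copy, in the worst case over $Q$ with $E[|Q|^\beta]\le1$, is at least a constant times
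\begin{equation}\label{eq:rate}
(n/m)^{-(1/\alpha-1/\beta)}\;m^{-(1-1/(\beta\wedge2))}
\end{equation}
(Theorem~\ref{T.lower}). We also give an algorithm that attains \eqref{eq:rate} up to a constant when $\alpha<1$ and $\beta<2$, and up to $O(\log^3n)$ whenever $E[R]$ is known (Theorem~\ref{T.upper}). When $\alpha=1$ we assume $E[Q]=0$, as in \cite{CO}.

At $m=n$, \eqref{eq:rate} is the familiar rate of an empirical distribution \cite{BGM}, so the exponent in \cite{CO} cannot be improved for a full pool. For smaller $m$ it usually can. Given the mean of $R$, and its variance if $\beta>2$, a single sample with error $\epsilon$ costs
$$\Theta\big(\epsilon^{-\alpha\beta/(\beta-\alpha)}\big)$$
draws in the worst case. The exponent tends to $\alpha$ as $\beta\to\infty$, whereas a full pool costs at least order $\epsilon^{-2}$. The one exception is $\alpha=1$, $\beta\le2$, which contains the critical case of \cite{CO}. There \eqref{eq:rate} does not depend on $m$, and one sample is as expensive as the whole pool, up to logarithms.

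The lower bound concerns the worst case. Its hard laws for $Q$ depend on $n$ and $m$, and a particular equation may be much easier; for instance, exact samplers exist for some explicitly given equations \cite{DFN,DN}. We do not determine the sharp power of the logarithm. For $\beta\ge2$, we also leave open whether \eqref{eq:rate} can be attained for all $m$ without knowing the mean.

Several ideas come from earlier work. That sampling can be cheaper than learning is the theme of sample amplification \cite{AGSV,AGHSV}, where the inputs and outputs have the same law and the error is measured in total variation. Simulating large contributions exactly and approximating small ones is standard for L\'evy processes \cite{AR}, and our Gaussian variant for a single sample is the analogue of Fournier's scheme \cite{Fou}. The lower bound uses Le Cam's two-point method \cite{Tsy}. The analysis of the pool starts from the quantile coupling of \cite{CO}. We know of no earlier lower bound for sampling \eqref{eq:SFPE} that depends on $\alpha$.

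The rest of the paper runs as follows. Section~\ref{sec:wbp} states the assumptions and collects estimates for stopping lines. Section~\ref{sec:alg} defines the sampling problem and the algorithm. The lower bound is proved in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}. Section~\ref{sec:ex} evaluates the exponents in three examples.

\section{Stopping lines on weighted branching processes}\label{sec:wbp}

Give each node $v$ of a tree an independent copy $(Q_v,N_v,C_{(v,1)},C_{(v,2)},\dots)$ of the branching vector. Node $v$ has children $(v,1),\dots,(v,N_v)$. The root has weight $\Pi_\emptyset=1$, and $\Pi_{(v,i)}=\Pi_vC_{(v,i)}$. With $A_j$ denoting the $j$th generation, put
$$R^{(k)}=\sum_{j=0}^k\sum_{v\in A_j}\Pi_vQ_v,\qquad R=\lim_{k\to\infty}R^{(k)},$$
and let $\mu$ be the law of $R$. Throughout, the law of the weights $(N,C_1,C_2,\dots)$ is fixed and satisfies the following.

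\begin{assumption}\label{A}
For some $0<\alpha\le1<\beta$,
$$E[N]<\infty,\qquad E\Big[\Big(\sum_{i=1}^N|C_i|\Big)^\beta\Big]<\infty,\qquad\rho_\alpha=1,\qquad\rho_\beta<1.$$
\end{assumption}

Let $\rho_0$ be the mean number of nonzero weights. The function $\rho_s$ is finite and convex on $[0,\beta]$, so $\rho_0>1$, $\rho'_\alpha<0$, and $\rho_s<1$ for $\alpha<s\le\beta$. Conversely, if $E[N]<\infty$ and $\rho_0>1$, the hypotheses of \cite[Theorem 4.3]{CO} imply Assumption~\ref{A}.

We call a law of the branching vector \emph{admissible} if its weights have the fixed law, $E[|Q|^\beta]\le1$, and $E[Q]=0$ in case $\alpha=1$. The variable $Q$ may depend on the weights. The law is \emph{centered} if $E[Q]=0$. If $\alpha<1$ and $E[R]=E[Q]/(1-E[\sum_iC_i])$ is known, then replacing $Q$ by $Q+E[R](\sum_iC_i-1)$ replaces $R$ by $R-E[R]$. So, up to a bounded change of scale, a law with known mean may be taken to be centered.

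The letters $K$ and $c$ denote positive constants that may change from line to line. They may depend on $\beta$ and on the law of the weights, but never on $Q$, $n$ or $m$.

\begin{lemma}\label{L.moments}
There is $\theta<1$ such that $\|R^{(k)}\|_\beta\le K$ and $\|R-R^{(k)}\|_\beta\le K\theta^k$ for all $k$ and all admissible laws.
\end{lemma}

\begin{proof}
It suffices to show that $E[|\sum_{A_j}\Pi_vQ_v|^\beta]$ decays geometrically. We use \cite[Lemma 4.4]{JO}, as quoted in \cite[Proposition 2.1]{CO}: if $E[(\sum_i|C_i|)^\beta]<\infty$ and $\rho_1\vee\rho_\beta<1$, then $E[(\sum_{A_j}|\Pi_v|)^\beta]\le K(\rho_1\vee\rho_\beta)^j$. Given the earlier generations, the $Q_v$ with $v\in A_j$ are i.i.d. For $\alpha<1$, Minkowski's inequality finishes the proof.

For $\alpha=1$ the $Q_v$ are centered. If $\beta\le2$, the von Bahr--Esseen inequality \cite{vBE} gives the bound $2\rho_\beta^j$. If $\beta>2$, the Marcinkiewicz--Zygmund inequality gives $KE[(\sum_{A_j}\Pi_v^2)^{\beta/2}]$, and the quoted lemma applies to the weights $C_i^2$ with exponent $\beta/2$.
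\end{proof}

We will cut the tree according to weight instead of depth. For $0<\delta\le1$, let $I_\delta$ be the set of nodes whose weight, and the weights of all of whose ancestors, exceed $\delta$ in absolute value. Let $S_\delta$ be the set of nodes outside $I_\delta$ all of whose proper ancestors are in $I_\delta$. In particular, $I_1$ is empty and $S_1$ consists of the root. We call the branching vectors of the nodes in $I_\delta$ the \emph{top} of the tree. The next lemma shows that the top is finite, so the branching property at stopping lines \cite{Jag} gives
\begin{equation}\label{eq:line}
R=\sum_{v\in I_\delta}\Pi_vQ_v+\sum_{v\in S_\delta}\Pi_vR_v,
\end{equation}
where, given the top, the $R_v$ are i.i.d.\ with law $\mu$.

\begin{lemma}\label{L.line}
For $x>0$ and $0<\delta\le1$:
\begin{enumerate}
\item[(i)] $E[\#\{v:|\Pi_v|>x\}]\le Kx^{-\alpha}$, and $E[|I_\delta|+|S_\delta|]\le K\delta^{-\alpha}$;
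\item[(ii)] $P(|I_\delta|\ge c\delta^{-\alpha})\ge c$ if $\delta<1$;
\item[(iii)] $P(|\Pi_v|\ge c\delta\text{ for some }v\in S_\delta)\ge c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Consider the nodes $u$ that are the first in their line of descent with $|\Pi_u|\in(x,2x]$. Since $\rho_\alpha=1$, the many-to-one formula gives $E[\sum_u|\Pi_u|^\alpha]\le1$, so their mean number is at most $x^{-\alpha}$. Every node $v$ with $|\Pi_v|\in(x,2x]$ lies in the subtree of such a $u$ and has $|\Pi_v/\Pi_u|>1/2$. Each $u$ accounts on average for at most $\sum_{j\ge0}2^\beta\rho_\beta^j$ such nodes. Summing over dyadic intervals gives the first bound. The second follows from $E[|S_\delta|]\le1+E[N]E[|I_\delta|]$.

(ii) Let $W_j=\sum_{A_j}|\Pi_v|^\alpha$. Biggins' theorem \cite{Big,Lyo} states that $W_j$ converges in $L^1$ to a limit $W$ if $\rho_\alpha=1$, $\rho'_\alpha<0$ and $E[W_1\log^+W_1]<\infty$. The last condition holds here: $W_1\le N^{1-\alpha}(\sum_i|C_i|)^\alpha$, so by H\"older's inequality $W_1$ has a finite moment of order $(1-\alpha+\alpha/\beta)^{-1}>1$.

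Now $\sum_{S_\delta}|\Pi_v|^\alpha$ is the conditional expectation of $W$ given the top. These sums are therefore uniformly integrable with mean one, and exceed $1/2$ with probability at least some $2c'>0$. Hence $P(|S_\delta|\ge\delta^{-\alpha}/2)\ge2c'$. Explore $I_\delta$ one node at a time. On $\{|I_\delta|\le j\}$, $|S_\delta|$ is at most the sum of $j$ i.i.d.\ copies of $N$. By Markov's inequality,
$$P(|I_\delta|>j)\ge2c'-2j\delta^\alpha E[N].$$
Take $j=\lfloor c'\delta^{-\alpha}/(2E[N])\rfloor$.

(iii) Since $\rho_0>1$, for small $c$ the edges with $|C_{(v,i)}|\ge c$ form a supercritical Galton--Watson tree. If it survives, one of its infinite rays leaves the finite set $I_\delta$, and it does so at a node with $|\Pi_v|\ge c\delta$.
\end{proof}

\section{The algorithm}\label{sec:alg}

A \emph{sampler} requests i.i.d.\ draws of the branching vector one at a time, stops at an almost surely finite stopping time, and outputs a vector $X=(X_1,\dots,X_m)$. It may use additional randomness and any amount of computation. Write $d_1$ for the Kantorovich-Rubinstein distance, which on the line is the $L^1$ distance between distribution functions.

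\begin{definition}
The error of the sampler is
$$\err(X)=\inf\frac1m\sum_{i=1}^mE[|X_i-R_i|],$$
where the infimum is over all couplings of $X$ with i.i.d.\ copies $R_1,\dots,R_m$ of $R$.
\end{definition}

This quantity penalizes dependence among the outputs as well as errors in their marginals. For $m=1$ it is the $d_1$ distance between the law of $X_1$ and $\mu$. It is also what the coupling in the proof of \cite[Theorem 4.3]{CO} controls, with $R^{(k)}$ in place of $R$. For integers $n,m\ge1$ put
$$q=m\wedge n,\qquad r=n/q,\qquad L=\log(3n),\qquad
\varepsilon(n,m)=r^{-(1/\alpha-1/\beta)}q^{-(1-1/(\beta\wedge2))}.$$
Multiplying $n$ by a constant changes $\varepsilon(n,m)$ by at most a constant factor.

For a law $\eta$, let $\Psi\eta$ be the law of $Q+\sum_iC_iY_i$, where the $Y_i$ are i.i.d.\ with law $\eta$ and independent of the branching vector. Our algorithm spends part of its draws on one bootstrap pool, and the rest on a separate top for each output.

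\begin{enumerate}
\item[1.] \emph{Pool.} Let $\nu_0$ be the point mass at zero. For $j=1,\dots,k$, generate $n_j$ conditionally independent values with law $\Psi\nu_{j-1}$, using one draw for each, and let $\nu_j$ be their empirical distribution. Set $\nu=\nu_k$. There are two versions.
\begin{enumerate}
\item[i)] \emph{Plain version}, for $\alpha<1$. Take $k=\lceil\log n/\log(1/\rho_1)\rceil$ and $n_j=\lceil n\rho_1^{k-j}\rceil$.
\item[ii)] \emph{Centered version}, for centered laws. Take $k=\lceil K_0L\rceil$, with $K_0$ a large constant, and $n_j=\tilde n=\lceil n/k\rceil$. If $\beta\ge2$, subtract the sample mean from the new values before forming each $\nu_j$.
\end{enumerate}
\item[2.] \emph{Outputs.} Set $\delta=r^{-1/\alpha}$. Independently for $i=1,\dots,m$, generate a new top and output
$$X_i=\sum_{v\in I_\delta}\Pi_vQ_v+\sum_{v\in S_\delta}\Pi_v\hat R_v,$$
where the $\hat R_v$ are sampled independently from $\nu$.
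\end{enumerate}

Step 1 uses at most $Kn$ draws. Step 2 uses none if $m\ge n$, and otherwise at most $Kmr=Kn$ on average, by Lemma~\ref{L.line}(i). Since $E[N]<\infty$, the expected number of operations is $O(n+m)$.

For centered laws and $m=1$ the pool can be dispensed with. The \emph{single-sample version} replaces the sum over $S_\delta$ by zero if $\beta\le2$, and by a centered normal variable with variance $\mathrm{Var}(R)\sum_{S_\delta}\Pi_v^2$ if $\beta>2$.

\section{The lower bound}\label{sec:lower}

With $r$ draws per output, a sampler can afford to visit the nodes of weight larger than $r^{-1/\alpha}$. The moment condition allows $Q$ to take values of size $r^{1/\beta}$ with probability $1/r$. We will see that $m$ true copies of $R$ reveal the frequency of such values more accurately than $n$ draws do, because each copy also records what happens slightly deeper in the tree. For $\beta<2$, rarer and larger values are worse still.

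\begin{theorem}\label{T.lower}
Suppose that Assumption~\ref{A} holds and fix $J\ge1$. There is $c_J>0$ such that, for all $n,m\ge1$, there are two centered admissible laws $P_0$ and $P_1$ with the following properties.
\begin{enumerate}
\item[(i)] Under both laws $Q$ is independent of the weights, and the first $2J$ moments of $Q$ are the same under both.
\item[(ii)] Every sampler that makes at most $n$ draws on average under $P_0$ has $\err(X)\ge c_J\,\varepsilon(n,m)$ under $P_0$ or under $P_1$.
\end{enumerate}
\end{theorem}

The sampler may depend on the pair $(P_0,P_1)$. In particular, it may know the law of the weights, the mean of $R$ and, when $\beta\ge2$, the variance of $R$.

\medskip
\begin{proof}
We will choose a large constant $M$ and then a large constant $\Lambda>1$. Define $b_0=1,b_1,\dots,b_J$ by
$$\sum_{j=0}^Jb_jz^j=\prod_{l=1}^J(1-zM^{-2l}).$$
The signs of the $b_j$ alternate, so
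$$\eta:=\sum_{j=1}^J|b_j|M^{j\alpha}=\prod_{l=1}^J(1+M^{\alpha-2l})-1\to0\qquad\text{as }M\to\infty.$$
We assume $\eta\le1$. Let $y=1$ if $\beta\ge2$ and $y=1/q$ if $\beta<2$, and put
$$\delta=(\Lambda r)^{-1/\alpha},\qquad\tau=y\delta^\alpha,\qquad\gamma=\frac1{2\sqrt{yq}}\le\frac12.$$
Under $P_i$, $i=0,1$, let
$$Q=A\sum_{j=0}^JM^j\sqrt{Y_j}\,Z_j,$$
where $Y_j$ is Poisson with mean $\tau(|b_j|+i\gamma b_j)$, $Z_j$ is standard normal, and all these variables are independent of each other and of the weights. The Poisson means are at most $3\tau\le3$, so $E_i[Y_j^{\beta/2}]\le K\tau$. Thus both laws are admissible if $A=c_A\tau^{-1/\beta}$, with $c_A>0$ depending only on $J$, $M$ and $\beta$.

The variable $Q$ is symmetric. Its cumulants of order $2l$ under the two laws differ by a multiple of $\sum_jb_jM^{2lj}$, which vanishes for $l=1,\dots,J$. This proves (i).

\emph{Step 1: the draws cannot separate the two laws.} For $|x|\le1/2$, the Kullback--Leibler divergence of a Poisson law with mean $z$ from one with mean $z(1+x)$ is $z(x-\log(1+x))\le zx^2$. One draw therefore has divergence at most $2\tau\gamma^2=1/(2\Lambda n)$. By the chain rule for a stopped sequence (Wald's identity), the two laws of the output have divergence at most $1/(2\Lambda)$. By Pinsker's inequality, their total variation distance is at most $1/(2\sqrt\Lambda)$.

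\emph{Step 2: one copy of $R$.} Let $f(x)=1-\cos(x/(A\delta))$ and $u_i=E_i[f(R)]$. Define the following functions of the weights:
$$V_j=\sum_v\Big(1-e^{-\Pi_v^2M^{2j}/(2\delta^2)}\Big),\qquad V=\sum_{j=0}^J|b_j|V_j,\qquad V'=\sum_{j=1}^Jb_jV_j.$$
Given the weights, the $Q_v$ are independent and compound Poisson with normal jumps. Hence
$$u_0=1-E\big[e^{-\tau V}\big],\qquad u_1=1-E\big[e^{-\tau V-\gamma\tau(V_0+V')}\big].$$
By Lemma~\ref{L.line}(i), and since $\alpha<2$,
$$E\Big[\sum_v1\wedge(\Pi_v/x)^2\Big]=\int_0^1E[\#\{v:|\Pi_v|>x\sqrt z\}]\,dz\le Kx^{-\alpha}.$$
It follows that $\tau E[V]\le Ky$ and $\tau E[|V'|]\le K\eta y$, with $K$ independent of $M$ and $\Lambda$. In particular,
\begin{equation}\label{eq:uupper}
u_0,u_1\le Ky,\qquad|u_1-u_0|\le K\gamma y.
\end{equation}
On the other hand, $V_0\ge(1-e^{-1/2})|I_\delta|$. By Lemma~\ref{L.line}(ii) and Markov's inequality, the event $\{\tau V_0\ge cy,\ \tau V\le K\}$ has probability at least $c$, for suitable constants independent of $M$ and $\Lambda$. Since $e^{-x}$ is 1-Lipschitz on $[0,\infty)$,
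\begin{equation}\label{eq:ulower}
u_1-u_0\ge E\big[e^{-\tau V}(1-e^{-\gamma\tau V_0})\big]-\gamma\tau E[|V'|]\ge(c-K\eta)\gamma y.
\end{equation}
Fix $M$ so large that $c_1:=c-K\eta>0$.

\emph{Step 3: $m$ copies of $R$ separate the two laws.} Let
$$H(x_1,\dots,x_m)=\frac1{\gamma y}\Big(\frac1m\sum_{l=1}^mf(x_l)-u_0\Big),$$
and let $\mathbf R$ be a vector of $m$ i.i.d.\ copies of $R$. We have $f^2\le2f$, $(\gamma y)^2=y/(4q)$ and $q\le m$. So \eqref{eq:uupper} and \eqref{eq:ulower} give
$$E_0[H(\mathbf R)]=0,\qquad E_1[H(\mathbf R)]\ge c_1,\qquad E_i[H(\mathbf R)^2]\le K_2,$$
with $K_2$ independent of $\Lambda$. Let $\bar H$ be $H$ truncated to $[-B,B]$, where $B=4K_2/c_1$. Truncation changes each mean by at most $K_2/B$, so
$$E_1[\bar H(\mathbf R)]-E_0[\bar H(\mathbf R)]\ge c_1/2.$$
By Step 1, $|E_1[\bar H(X)]-E_0[\bar H(X)]|\le B/\sqrt\Lambda$. Fix $\Lambda$ so that this is at most $c_1/4$. Then for $i=0$ or $i=1$,
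$$|E_i[\bar H(X)]-E_i[\bar H(\mathbf R)]|\ge c_1/8.$$
Finally, $|\bar H(x)-\bar H(x')|\le(A\delta\gamma y)^{-1}m^{-1}\sum_l|x_l-x'_l|$. Under $P_i$ we therefore have
$$\err(X)\ge\frac{c_1}8A\delta\gamma y=\frac{c_1c_A}{16}(\Lambda r)^{1/\beta-1/\alpha}\,y^{1/2-1/\beta}q^{-1/2}.$$
For either choice of $y$, the right side is a constant multiple of $\varepsilon(n,m)$.
\end{proof}

\section{Convergence and optimality}\label{sec:upper}

We now show that the exponents in Theorem~\ref{T.lower} are the true ones.

\begin{theorem}\label{T.upper}
Suppose that Assumption~\ref{A} holds. Each version of the algorithm makes at most $Kn$ draws on average, and the following bounds hold for all $n,m\ge1$.
\begin{enumerate}
\item[(a)] If $\alpha<1$ and $\beta\ne2$, then for every admissible law the plain version satisfies
$$\err(X)\le Kr^{1-1/\alpha}n^{-1+1/(\beta\wedge2)}.$$
The right side equals $K\varepsilon(n,m)$ if $\beta<2$ or $m\ge n$.
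\item[(b)] For every centered admissible law, the centered version satisfies
$$\err(X)\le KL^3\varepsilon(n,m).$$
\item[(c)] For every centered admissible law, the single-sample version (which uses $\mathrm{Var}(R)$ if $\beta>2$) satisfies
$$\err(X)\le K\varepsilon(n,1)=Kn^{1/\beta-1/\alpha}.$$
\end{enumerate}
\end{theorem}

The main difficulty is (b) with $\beta>2$. Adding up the errors at the nodes of $S_\delta$ loses a factor $r^{1/2-1/\beta}$, while a normal approximation of their sum loses a factor $q^{1/2}$. We will instead show that the sum is smooth, and that this smoothness damps the error of the pool.

For $p\ge1$ and laws $\eta,\eta'$ with distribution functions $F,F'$, define
$$\kappa_p(\eta,\eta')=\int|x|^{p-1}|F(x)-F'(x)|\,dx=\sup\Big\{\int g\,d(\eta-\eta'):|g'(x)|\le|x|^{p-1}\Big\}.$$
Thus $\kappa_1=d_1$. For centered laws with $\beta\ge2$, write
$$\sigma^2=\mathrm{Var}(R)=\frac{E[Q^2]}{1-\rho_2},\qquad\vartheta=L^{5/2}n^{-1/2}.$$
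We may assume $\sigma>0$, since otherwise $Q=0$ and all outputs are exact. If $\beta>2$, use Lemma~\ref{L.moments} to fix a constant $K_1$ with $E[|R-R'|^\beta]\le K_1$, where $R'$ is an independent copy of $R$, and put
$$p=2\wedge\frac\beta2,\qquad T=(K_1/\sigma^2)^{1/(\beta-2)}.$$
Then $T\ge\sigma$, and $\sigma T^{p-1}=\sqrt{K_1}$ when $\beta\le4$. We begin with the accuracy of the pool.

\begin{proposition}\label{P.pool}
For the plain version with $\beta\ne2$, $E[d_1(\nu,\mu)]\le Kn^{-1+1/(\beta\wedge2)}$. For the centered version,
\begin{align}
E[d_1(\nu,\mu)]&\le KL^{3/2}n^{-1+1/\beta}&&\text{if }\beta<2,\label{eq:pool1}\\
E[d_1(\nu,\mu)]&\le K\sigma\vartheta&&\text{if }\beta\ge2,\label{eq:pool2}\\
E[\kappa_p(\nu,\mu)]&\le K\sigma T^{p-1}\vartheta&&\text{if }\beta>2.\label{eq:pool3}
\end{align}
\end{proposition}

\begin{proof}
Let $\mu_j=\Psi^j\nu_0$, which is the law of $R^{(j-1)}$, and let $e_j=d_1(\nu_j,\mu_j)$. As in \cite{CO}, given $\nu_{j-1}$, apply the quantile functions of $\Psi\nu_{j-1}$ and $\mu_j$ to the same $n_j$ independent uniform variables. Call the resulting samples $(\hat Y_i)$ and $(Y_i)$, and their empirical distributions $\hat G$ and $G$. For $s\ge1$,
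\begin{align}
E[\kappa_s(\hat G,G)\mid\nu_{j-1}]&\le\kappa_s(\Psi\nu_{j-1},\mu_j),\label{eq:couple}\\
E[\kappa_s(G,\mu_j)]&\le2\int_0^\infty x^{s-1}\min\Big\{2\bar F(x),\sqrt{\bar F(x)/n_j}\Big\}dx,\label{eq:emp}
\end{align}
where $\bar F(x)=P(|Y_1|\ge x)\le1\wedge Kx^{-\beta}$. The first bound holds because, at each $x$, the indicators of $\hat Y_i\le x$ and $Y_i\le x$ differ with probability equal to the difference of the two distribution functions. The second uses the mean and variance of a binomial variable. Also $d_1(\Psi\nu_{j-1},\mu_j)\le\rho_1e_{j-1}$.

\emph{Pools without recentering.} Put $g=1-1/(\beta\wedge2)$. For $\beta\ne2$, splitting \eqref{eq:emp} at $n_j^{1/\beta}$ gives
$$E[e_j]\le\rho_1E[e_{j-1}]+Kn_j^{-g}.$$
In the plain version, $E[e_k]\le K\sum_{i\ge0}\rho_1^i(n\rho_1^i)^{-g}\le Kn^{-g}$, and $d_1(\mu_k,\mu)\le K\rho_1^k\le K/n$. In the centered version with $\beta<2$, $E[e_k]\le Kk\tilde n^{-g}$, and $d_1(\mu_k,\mu)\le K/n$ by Lemma~\ref{L.moments} if $K_0$ is large. This proves the first assertion and \eqref{eq:pool1}.

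\emph{Proof of \eqref{eq:pool2}.} Let $\sigma_j^2$ be the variance of $\nu_j$. The law $\Psi\nu_{j-1}$ is centered with variance $E[Q^2]+\rho_2\sigma_{j-1}^2$. By induction, $E[\sigma_j^2]\le E[\hat Y_1^2]\le\sigma^2$, and likewise $E[Y_1^2]\le\sigma^2$. Let $\bar Y$ be the sample mean of the $\hat Y_i$. Then
$$e_j\le|\bar Y|+\frac1{\tilde n}\sum_i|\hat Y_i-Y_i|+d_1(G,\mu_j).$$
The first term has $L^2$ norm at most $\sigma/\sqrt{\tilde n}$. The second has conditional mean at most $e_{j-1}$, and differs from that mean by at most $2\sigma/\sqrt{\tilde n}$ in $L^2$.

For the third term, split the integral defining $d_1$ at $|x|=x_0=\sigma\sqrt{\tilde n}$. By Minkowski's inequality, the inner part has $L^2$ norm at most
$$2\tilde n^{-1/2}\int_0^{x_0}(1\wedge\sigma/x)\,dx\le K\sigma L/\sqrt{\tilde n}.$$
The outer part is at most $\tilde n^{-1}\sum_i(|Y_i|-x_0)^++E[(|Y_1|-x_0)^+]$, whose $L^2$ norm is at most $3\sigma/\sqrt{\tilde n}$. Thus $\|e_j\|_2\le\|e_{j-1}\|_2+K\sigma L/\sqrt{\tilde n}$, and
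\begin{equation}\label{eq:L2}
\|e_j\|_2\le K\sigma\vartheta,\qquad j\le k.
\end{equation}
Since $\|R-R^{(k-1)}\|_2=\sigma\rho_2^{k/2}\le\sigma/n$ for large $K_0$, \eqref{eq:pool2} follows.

\emph{Proof of \eqref{eq:pool3}.} Let $|g'(x)|\le|x|^{p-1}$. To compare the integrals of $g$ under $\Psi\nu_{j-1}$ and $\Psi\mu_{j-1}$, condition on the branching vector and change the law of one summand at a time. As a function of the $i$th summand's argument $x$, the conditional expectation of $g$ has derivative bounded by
$$|C_i|^p|x|^{p-1}+|C_i|\Big(|Q|+(\sigma+\sigma_{j-1})\sum_l|C_l|\Big)^{p-1}.$$
Here we used that $x^{p-1}$ is concave and subadditive. Summing over $i$, and using the Cauchy--Schwarz inequality and $\|Q\|_2\le\sigma$, we obtain
$$\kappa_p(\Psi\nu_{j-1},\mu_j)\le\rho_p\kappa_p(\nu_{j-1},\mu_{j-1})+K(\sigma+\sigma_{j-1})^{p-1}e_{j-1}.$$
By \eqref{eq:L2}, the last term has mean at most $K\sigma^p\vartheta$. Recentering costs
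$$E[\kappa_p(\nu_j,\hat G)]\le E\Big[|\bar Y|\,\frac1{\tilde n}\sum_i(|\hat Y_i|+|\bar Y|)^{p-1}\Big]\le K\sigma^p/\sqrt{\tilde n}.$$

Next we bound \eqref{eq:emp} with $s=p$. If $\beta\le4$, splitting at $\tilde n^{1/\beta}$ gives $KL/\sqrt{\tilde n}$. If $\beta>4$, use $\bar F(x)\le\sigma^2/x^2$ below $T$ and $\bar F(x)\le Kx^{-\beta}$ above $T$. This gives $K(\sigma T+T^{2-\beta/2})/\sqrt{\tilde n}\le K\sigma T/\sqrt{\tilde n}$. In both cases the bound is at most $K\sigma T^{p-1}\vartheta$. Together with \eqref{eq:couple} and $\sigma\le T$, these estimates yield
$$E[\kappa_p(\nu_j,\mu_j)]\le\rho_pE[\kappa_p(\nu_{j-1},\mu_{j-1})]+K\sigma T^{p-1}\vartheta.$$
Since $\rho_p<1$, it remains to note that
$$\kappa_p(\mu_k,\mu)\le E\big[|R-R^{(k-1)}|(|R|+|R^{(k-1)}|)^{p-1}\big]\le K\sigma^p/n.$$
\end{proof}

Branching prevents $\mu$ from being close to a lattice law, whatever $Q$ may be. The next lemma is a uniform version of this fact. We write $\varphi_\eta$ for the characteristic function of $\eta$.

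\begin{lemma}\label{L.cramer}
Let $\beta>2$. There is $c_0\in(0,1]$ such that, for every centered admissible law and every $t\ge T$,
$$|\varphi_\mu(u)|\le1-c_0\sigma^2(u^2\wedge t^{-2}),\qquad u\in\mathbb R.$$
\end{lemma}

\begin{proof}
It suffices to take $t=T$. Let $D=R-R'$. Then $E[D^2]=2\sigma^2$ and $E[D^21(|D|>T)]\le K_1T^{2-\beta}=\sigma^2$. For $|u|\le1/T$,
$$1-|\varphi_\mu(u)|^2=E[1-\cos(uD)]\ge u^2\sigma^2/3,$$
so $|\varphi_\mu(u)|\le1-u^2\sigma^2/6$.

For $|u|>1/T$, apply \eqref{eq:line} with $\delta=1/(T|u|)$ to get $|\varphi_\mu(u)|\le E[\prod_{S_\delta}|\varphi_\mu(\Pi_vu)|]$. By Lemma~\ref{L.line}(iii), with probability at least $c$ some $v\in S_\delta$ has $c/T\le|\Pi_vu|\le1/T$. Hence $|\varphi_\mu(u)|\le1-c^3\sigma^2/(6T^2)$.
\end{proof}

For a finite vector $a=(a_v)$, let $\eta_a$ be the law of $\sum_va_vY_v$, with the $Y_v$ i.i.d.\ with law $\eta$. The following deterministic estimate compares $\nu_a$ and $\mu_a$. It combines the replacement argument used for ideal metrics \cite{Zol} with Fourier smoothing. Put $\lambda=(6L/c_0)^{1/2}$.

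\begin{lemma}\label{L.smooth}
In the setting of Lemma~\ref{L.cramer}, let $\nu$ be any centered law with finite variance, and let $|a_v|\le1$ for all $v$. Put
$$s=\sigma\|a\|_2,\qquad b=s/\lambda,\qquad\Delta_1=\sum_v|a_v|\,d_1(\nu,\mu),\qquad\Delta_p=\sum_v|a_v|^p\kappa_p(\nu,\mu).$$
If $b\ge t$, then
$$d_1(\nu_a,\mu_a)\le K\Big(b^{1-p}\Delta_p+\frac{t^2\Delta_1}{s^2}+\frac{s+\Delta_1}n\Big).$$
\end{lemma}

\begin{proof}
Let $\Phi$ be the difference of the distribution functions of $\nu_a$ and $\mu_a$. Fix an even Schwartz function $\chi$ whose Fourier transform takes values in $[0,1]$, equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\chi_w(x)=\chi(x/w)/w$. Shifting a distribution function by $y$ changes it by $|y|$ in $L^1$, so
\begin{equation}\label{eq:high}
\|\Phi-\Phi*\chi_w\|_1\le Kw\qquad\text{for all }w>0.
\end{equation}

\emph{Low frequencies.} If $f$ is 1-Lipschitz, then $g=f*\chi_b$ has $|g'|\le K$ and $|g''|\le K/b$. So the function $x\mapsto g(y+a_vx)-a_vg'(y)x$ has derivative bounded by $Kb^{1-p}|a_v|^p|x|^{p-1}$. The linear term has the same mean under $\nu$ and $\mu$. Changing the law of one summand at a time, and taking the supremum over $f$, gives
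\begin{equation}\label{eq:low}
\|\Phi*\chi_b\|_1\le Kb^{1-p}\Delta_p.
\end{equation}
Now let
$$w=\max\Big\{\frac{4t^2\Delta_1}{c_0s^2},\frac b{3n}\Big\}.$$
By \eqref{eq:high} and \eqref{eq:low}, $\|\Phi\|_1\le K(b^{1-p}\Delta_p+b)$. This proves the lemma if $w\ge b$ or $\Delta_p\ge c_0b^p/4$, so we assume that neither holds.

\emph{Intermediate frequencies.} Since the means agree,
$$|\varphi_\nu(u)-\varphi_\mu(u)|\le\min\{|u|d_1(\nu,\mu),\,2|u|^p\kappa_p(\nu,\mu)\}.$$
Therefore $\sum_v|\varphi_\nu(a_v\xi)-\varphi_\mu(a_v\xi)|$ is at most
\begin{align*}
2|\xi|^p\Delta_p&\le\tfrac12c_0(b|\xi|)^p\le\tfrac12c_0s^2\xi^2&&\text{for }1/b\le|\xi|\le1/t,\\
|\xi|\Delta_1&\le\tfrac12c_0s^2t^{-2}&&\text{for }1/t\le|\xi|\le2/w.
\end{align*}
By Lemma~\ref{L.cramer}, $\sum_v(1-|\varphi_\mu(a_v\xi)|)\ge c_0s^2(\xi^2\wedge t^{-2})$. It follows that on the band $1/b\le|\xi|\le2/w$, the characteristic functions of both $\nu_a$ and $\mu_a$ are bounded in modulus by
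$$\exp\big(-c_0s^2/(2b^2)\big)=(3n)^{-3}.$$
The Fourier transform of $\Gamma=\Phi*(\chi_w-\chi_b)$ is supported on this band, where its modulus is at most $2(3n)^{-3}/|\xi|$. Fourier inversion gives $\|\Gamma\|_\infty\le Kn^{-3}\log(2b/w)\le Kn^{-2}$.

We can also write $\Gamma=(\nu_a-\mu_a)*h$, where $h(x)=\int_{-\infty}^x(\chi_w-\chi_b)$. Because $w<b$, we have $|h(x)|\le K(1+|x|/b)^{-3}$. The first absolute moments of $\mu_a$ and $\nu_a$ are at most $s+\Delta_1$, and $b\le s$, so $\int|x||\Gamma(x)|\,dx\le Kb(s+\Delta_1)$. Splitting at $|x|=bn$ gives $\|\Gamma\|_1\le K(s+\Delta_1)/n$. Adding this to \eqref{eq:high} and \eqref{eq:low} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T.upper}]
The number of draws was bounded in Section~\ref{sec:alg}. For one top, let $a=(\Pi_v/\delta)_{v\in S_\delta}$ and $\ell=|S_\delta|$. Then $|a_v|\le1$, $E[\ell]\le Kr$, and $a$ is independent of $\nu$.

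Given the pool and the $m$ tops, couple $\nu_a$ with $\mu_a$ by quantiles, using an independent uniform variable for each output. By \eqref{eq:line}, the variables built from $\mu_a$ and the tops are i.i.d.\ copies of $R$. Hence
\begin{equation}\label{eq:reduce}
\err(X)\le\delta E[d_1(\nu_a,\mu_a)]\le K\delta rE[d_1(\nu,\mu)].
\end{equation}
With Proposition~\ref{P.pool}, this proves (a), and also (b) for $\beta<2$.

For (b) with $\beta\ge2$, let $t=r^{1/\beta}$, so that $\varepsilon(n,m)=\delta t\sqrt{r/n}$. If $\beta=2$, or if $\beta>2$ and $T>t$, then $\sigma\le Kt/\sqrt r$. In these cases \eqref{eq:reduce} and \eqref{eq:pool2} give $\err(X)\le K\delta t\sqrt r\,\vartheta$, which suffices.

Now let $\beta>2$ and $T\le t$. We claim that
\begin{equation}\label{eq:claim}
E[d_1(\nu_a,\mu_a)\mid a]\le K\lambda t\vartheta\big(\sqrt\ell+\ell/\sqrt r\big).
\end{equation}
In the notation of Lemma~\ref{L.smooth}, \eqref{eq:pool2} gives $E[\Delta_1\mid a]\le K\sigma\|a\|_1\vartheta\le Ks\sqrt\ell\,\vartheta$. If $s<\lambda t$, the claim follows from $d_1(\nu_a,\mu_a)\le\Delta_1$.

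If $s\ge\lambda t$, Lemma~\ref{L.smooth} applies. Its second term has conditional mean at most $Kt\sqrt\ell\,\vartheta$. Its third has conditional mean at most $K(\sqrt\ell+\ell\vartheta)/n$, which is covered by \eqref{eq:claim} because $1/n\le\vartheta$ and $1/n\le t/\sqrt r$. For its first term, \eqref{eq:pool3} gives
\begin{align*}
E[b^{1-p}\Delta_p\mid a]&\le Kt^{1-\beta/2}\ell\vartheta=Kt\vartheta\ell/\sqrt r&&\text{if }\beta\le4,\\
E[b^{1-p}\Delta_p\mid a]&\le K(\lambda/s)\|a\|_2^2\,\sigma T\vartheta\le K\lambda t\vartheta\sqrt\ell&&\text{if }\beta>4.
\end{align*}
This proves \eqref{eq:claim}. Taking expectations, $\err(X)\le K\delta\lambda t\vartheta\sqrt r\le KL^3\varepsilon(n,m)$.

For (c) we use Sakhanenko's theorem \cite{Sak} (see also \cite{Shao}): if $\beta>2$, independent centered variables $\xi_v$ can be coupled with independent centered normal variables $\zeta_v$ of the same variances so that
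$$E\Big[\Big|\sum_v\xi_v-\sum_v\zeta_v\Big|^\beta\Big]\le K\sum_vE[|\xi_v|^\beta].$$
For $\beta\le2$ the same inequality holds with $\zeta_v=0$, by \cite{vBE}. Apply it, given the top, to $\xi_v=\Pi_vR_v$. Since $r=n$, we get $\err(X)\le K\delta(E[\ell])^{1/\beta}\le Kn^{1/\beta-1/\alpha}$.
\end{proof}

\section{Examples}\label{sec:ex}

We evaluate the rates for the two laws of the weights used in the experiments of \cite{CO}, and for the Quicksort weights. In each case the rates refer to the worst admissible $Q$.

First let $N$ be Poisson with mean 3, and let the $C_i$ be i.i.d.\ uniform on $[0,0.2]$ and independent of $N$. Then $\rho_s=3(0.2)^s/(1+s)$ and $\alpha\approx0.451$, and Assumption~\ref{A} holds for every $\beta>1$. Take $\beta=4$. The optimal error for a pool of size $n$ is of order $n^{-1/2}$. For one sample, with the mean and variance known, it is of order $n^{-(1/\alpha-1/4)}$, where the exponent is about $1.97$.

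Next let $P(N=j)\propto j^{-2.5}$, with the $C_i$ i.i.d.\ uniform on $[0,0.5]$ and independent of $N$. Here $\alpha\approx0.438$, and the moment condition requires $\beta<3/2$. Theorems~\ref{T.lower} and~\ref{T.upper}(a) then determine the optimal error up to constants for all $n$ and $m$, and the algorithm needs no information about $Q$. For $\beta=1.4$ and $m\le n$, the exponents of $n/m$ and $m$ in \eqref{eq:rate} are about $-1.57$ and $-0.29$.

Finally, let $N=2$ and $(C_1,C_2)=(U,1-U)$, with $U$ uniform on $[0,1]$. Then $\rho_s=2/(1+s)$ and $\alpha=1$. For $\beta=2$, which is the critical case treated in \cite{CO}, $\varepsilon(n,m)=n^{-1/2}$ for every $m$. So no algorithm improves on the exponent $1/2$ over centered $Q$ with $E[Q^2]\le1$, even if it is asked for a single sample and is told the variance. For $\beta>2$ and known variance, the optimal error for one sample improves to order $n^{-1+1/\beta}$, while that of a full pool remains $n^{-1/2}$ up to logarithms.

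\end{document}
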